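# The critical exchange period of a distributed particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed particle filter of Bolić et al., $M$ processors hold $K$ particles each and exchange particles every $n_0$ steps. Míguez and Vázquez proved convergence as $M\to\infty$, uniformly over time, under an unverified assumption on the weights. We determine how large $n_0$ can be. We consider strongly mixing models with informative, bounded likelihoods, take $K$ large but fixed, and average errors over the observations. If each processor divides its particles among at most $D$ destinations, the critical period is $n_*=2K\log D/\sigma^2$, up to a factor that tends to one as $K\to\infty$. Here $\sigma^2$ is an explicit constant of the model. Above $n_*$ the long-run mean square error is at least of order $1/K$ for every $M$, even if the exchanges adapt to the weights. Below $n_*$, when $D$ divides $K$, a fixed shuffle converges uniformly over time with an asymptotically optimal exponent. The weight assumption can be met up to $n_*/4$ and no further. The proofs rest on a two-sided comparison, valid on every fixed network, between the filter and a Gaussian directed polymer. This comparison also gives the critical period on tori of dimension at least three.

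## 1. Introduction

Particle filters (PFs) are easy to run in parallel except for the resampling step, which couples all the particles. Distributed resampling with non-proportional allocation (DRNA) [2] avoids this coupling. Each of $M$ processing elements (PEs) resamples its own $K$ particles and keeps their total weight, and the PEs occasionally trade weighted particles. Communication is the main cost of the method, so one would like the exchanges to be as rare as possible.

Míguez and Vázquez [17] studied DRNA with exchange period $n_0$. They obtained convergence uniformly over time, as $M\to\infty$ with $K$ fixed, by assuming that the aggregate weights stay balanced. They checked this assumption by simulation. Heine and Whiteley [10] proved a central limit theorem for a circular exchange with $n_0=1$, and gave examples in which the Monte Carlo rate does not hold uniformly over time. Whiteley, Lee and Heine [20] obtained stability by adapting the interaction so as to enforce a large effective sample size. Sen [19] obtained it when the particles interact at every step through a matrix with a sufficiently large spectral gap. Butterfly resampling [11] uses several rounds of communication per observation. None of these works determines for which periods DRNA converges.

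This paper answers that question for strongly mixing models with informative, bounded likelihoods, with errors averaged over the observations. Let $\sigma^2/K$ be the large-$K$ variance, per observation, of the log-likelihood estimate of a single PE. Suppose that each PE divides its particles among at most $D$ PEs, and put
$$n_*=\frac{2K\log D}{\sigma^2}.$$
Theorems 3 and 4 give the following picture. Each boundary is located up to a factor $1\pm\varepsilon$, for any fixed $K\ge K_0(\varepsilon)$.

| Boundary for $n_0$ | Below it (fixed shuffle, $D$ dividing $K$) | Above it (any rule, even weight-adaptive) |
|---|---|---|
| $n_*$ | convergence, uniformly over time | long-run mean square error at least of order $1/K$, for all $M$ |
| $n_*/p$, $1<p\le2$ | mean square error $O(M^{1-p})$, uniformly over time | long-run mean square error at least of order $M^{1-p}$ |
| $n_*/4$ | the weight assumption of [17] holds | it fails |

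In particular, the longest feasible period is asymptotic to $2K\log K/\sigma^2$.

We also treat an arbitrary fixed network. Theorem 1 bounds its long-run error above and below by the free energy of a Gaussian directed polymer on that network. When $K$ is large and the exchanged packets have many more than $K/n_0$ particles, both bounds have noise variance close to $\sigma^2n_0/K$. Theorem 2 deduces the critical period for uniform convergence on tori of dimension at least three.

Bérard, Del Moral and Doucet [1] proved that the likelihood estimate of one PF is asymptotically lognormal. A limit theorem does not suffice here, because $M$ and time both tend to infinity with $K$ fixed. We therefore prove inequalities that absorb the whole approximation error into the lognormal variance. The argument combines Lindeberg's replacement method with a convex comparison in the spirit of [6, 15]. The link between free energy and squared weights comes from polymer theory [3, 5], and $2\log D$ is the classical critical variance on a tree [8, 16].

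Section 2 describes the algorithm, Section 3 contains the analysis and Section 4 concludes. Two preliminary lemmas are proved in the Appendix.

## 2. A particle filter with periodic exchanges

### 2.1. State space model and the optimal filter

Let $\{X_n\}_{n\ge0}$ be a Markov chain on a standard Borel space, with initial law $\tau_0$ and kernel $\tau$. Given the chain, the observations $\{Y_n\}_{n\ge1}$ are independent, and $Y_n$ has density $y\mapsto g^y(X_n)$ with respect to a probability measure $\nu$. Write $(f,\alpha)=\int f\,d\alpha$. Let $\pi_n$ be the law of $X_n$ given $Y_{1:n}$, and let $\xi_n=\pi_{n-1}\tau$. Define
$$G_n=\frac{g^{Y_n}}{(g^{Y_n},\xi_n)},\qquad \Gamma_{n|n}f=f,\qquad \Gamma_{n|t-1}f=\tau(G_t\Gamma_{n|t}f),\qquad (f,\Psi_{n|t}\alpha)=\frac{(\Gamma_{n|t}f,\alpha)}{(\Gamma_{n|t}1,\alpha)}.$$
Then $\pi_n=\Psi_{n|t}\pi_t$ and $(\Gamma_{n|t}1,\pi_t)=1$.

### 2.2. The distributed algorithm

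Particles occupy slots $(m,k)$, where $m$ is one of $M$ PEs and $1\le k\le K$.

**Algorithm 1** (DRNA, as in [17]). Draw $MK$ independent particles from $\tau_0$, each with weight $1/(MK)$. For $n\ge1$:

- **(a)** Move each particle independently with $\tau$, and multiply its weight by $G_n$ at its new position. Let $W_n^m$ be the total weight in PE $m$, and $\bar\pi_n^m$ the normalized weighted empirical measure of that PE.
- **(b)** In each PE $m$, draw $K$ independent particles from $\bar\pi_n^m$, each with weight $W_n^m/K$.
- **(c)** If $n_0$ divides $n$, send the particle in slot $(m,k)$, with its weight, to slot $\beta_n(m,k)$. Here $\beta_n$ is a permutation of the slots.

The denominator of $G_n$ is common to all weights, so it need not be computed.

A *fixed exchange* always uses the same deterministic permutation $\beta$. A general *rule* may choose $\beta_n$ using independent randomness and everything computed up to and including step (a) at time $n$. This includes all the current weights.

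Let $P_n(m,l)$ be the fraction of the particles of PE $m$ that go to PE $l$. We call these particles a *packet*, also when $l=m$. The matrix $P_n$ is doubly stochastic, and is the identity between exchanges. The *fan-out* is at most $D$ if every row has at most $D$ nonzero entries.

We regard the initialization as step (b) at time $0$, with $\bar\pi_0^m=\tau_0$ and $W_0^m=1/M$. For a fixed exchange we put $\beta_0=\beta$, which does not alter the law of the algorithm. Otherwise $\beta_0$ is the identity.

**Example 1** (the $D$-shuffle). Let $D\ge2$ divide $K$, and number the PEs $0,\dots,M-1$. PE $m$ sends $K/D$ particles to $Dm+i \bmod M$ for each $0\le i<D$. Every PE then receives $K$ particles. The network is the generalized de Bruijn graph [12]. The routes of length $t$ from $m$ end at $D^tm+i\bmod M$, $0\le i<D^t$. Their endpoints are therefore distinct when $t\le\ell:=\lfloor\log_DM\rfloor$.

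### 2.3. Approximation errors

For a nonnegative vector $u$, write $|u|=\sum_mu^m$, and let $\|u\|_q$ be its $\ell^q$ norm. Let $\pi_n^{MK}$ be the normalized weighted empirical measure of all particles at the end of time $n$. Fix a bounded function $f$ and put
$$e_n=E\big[\big((f,\pi_n^{MK})-(f,\pi_n)\big)^2\big],\qquad R_n=\frac{\|W_n\|_2^2}{K|W_n|^2}.$$
Expectations are over both the observations and the algorithm. The quantity $R_n$ is the sum of the squared normalized particle weights after resampling. The *long-run errors* $\underline e$ and $\overline e$ are the lower and upper limits of $n^{-1}\sum_{t\le n}e_t$. Uniform convergence over time means that $\sup_ne_n\to0$ as $M\to\infty$.

Let $\omega_r=W_{rn_0}P_{rn_0}/|W_{rn_0}|$ be the normalized aggregate weights after the $r$-th exchange. In our setting, Assumption 3 of [17] asks for $q_0\ge4$ and $0\le\epsilon_0<1$ such that
$$\sup_{r\ge1}E\|\omega_r\|_\infty^{q_0}=O(M^{-q_0+\epsilon_0})\qquad(M\to\infty).\tag{1}$$

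## 3. Analysis

### 3.1. Assumptions, notation and preliminary results

The following assumptions hold throughout.

**Assumption 1.** There are $a<\infty$ and a probability measure $\mu$ such that $a^{-1}\le g^y(x)\le a$ and $a^{-1}\mu\le\tau(x,\cdot)\le a\mu$ for all $x,y$.

**Assumption 2.** $\int\operatorname{Var}_\mu(g^y)\,\nu(dy)>0$ and $\operatorname{Var}_\mu(f)>0$.

The first is the usual strong mixing condition, as in [19, 20]. The second only excludes uninformative observations and constant test functions.

Positive constants $c,C$ depend only on the model and $f$, and subscripts indicate further dependence. Primed constants may depend on any parameter except $M$, time and the exchange rule.

Assumption 1 gives $\lambda\in(0,1)$ such that, for all observation sequences and all probability measures $\alpha,\alpha'$,
$$C^{-1}\le\Gamma_{n|t}1\le C,\qquad\|\Psi_{n|t}\alpha-\Psi_{n|t}\alpha'\|_{\rm tv}\le C\lambda^{n-t};\tag{2}$$
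see [7] or [20, eq. (39) and Lemma 2]. Hence, for every bounded $\phi$,
$$\big\|\Gamma_{n|t}\big(\phi-(\phi,\Psi_{n|t}\alpha)\big)\big\|_\infty\le C\lambda^{n-t}\|\phi\|_\infty.\tag{3}$$
Taking $\phi=\tau G_{n+1}$ and $\alpha=\pi_t$ shows that $\Gamma_{n|t}1$ converges uniformly and geometrically, as $n\to\infty$, to a function $h_t$. It satisfies
$$C^{-1}\le h_t\le C,\qquad h_t=\tau(G_{t+1}h_{t+1}),\qquad(h_t,\pi_t)=1.$$
Define
$$v_t=\operatorname{Var}_{\xi_t}(G_th_t),\qquad\sigma^2=\lim_{t\to\infty}Ev_t,\qquad s=\frac{\sigma^2n_0}{K}.\tag{4}$$
Thus $v_t$ is the $\chi^2$ divergence of the smoothing law of $X_t$ from its predictive law. The constant $\sigma^2$ is the variance rate that appears in [1].

Let $\mathcal F_n$ be generated by the entire observation sequence, the algorithm up to step (a) at time $n$, and $\beta_n$. We track the adjusted weights
$$U_n^m=W_n^m\,(h_n,\bar\pi_n^m),\qquad Z_n=|U_n|.$$
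They satisfy $U_0^m=1/M$ and $C^{-1}\le U_n^m/W_n^m\le C$.

Consider the particle resampled into slot $(m,k)$ at time $n$, and let $x$ be its position after the next move. Put $\zeta_{n+1}^{m,k}=(G_{n+1}h_{n+1})(x)/(h_n,\bar\pi_n^m)$. Given $\mathcal F_n$, these variables are independent, have mean one and lie in $[C^{-1},C]$. Moreover,
$$U_{n+1}^l=\frac1K\sum_{(m,k)\text{ sent to PE }l}U_n^m\,\zeta_{n+1}^{m,k}.\tag{5}$$
It follows that $Z_n$ is a martingale and that
$$C^{-1}\le Z_{n+1}/Z_n\le C,\qquad\operatorname{Var}(Z_{n+1}/Z_n\mid\mathcal F_n)\le CR_n,\qquad R_{n+1}\le CR_n.\tag{6}$$
The last bound uses $\|uP_n\|_2\le\|u\|_2$.

**Lemma 1.** *For every rule and every $n\ge1$,*
$$c\,ER_{n-1}\le e_n\le C\sum_{t\le n}\lambda^{n-t}ER_t,\qquad c\sum_{t<n}ER_t-C\le-E\log Z_n\le C\sum_{t<n}ER_t.$$

*Block* $r\ge0$ consists of the times $rn_0<t\le(r+1)n_0$. Let $\mathcal P_r$ be generated by $Y_{1:rn_0}$ and the algorithm up to step (a) at time $rn_0$.

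**Lemma 2.** *The limit in (4) exists and is positive. For each $\delta>0$ and all $n_0\ge C_\delta$ there are events $B_r$, determined by the observations in block $r$, such that $\Pr(B_r\mid\mathcal P_r)\le e^{-c_\delta n_0}$ and, outside $B_r$,*
$$\Big|\sum_{t\in\text{block }r}v_t-\sigma^2n_0\Big|\le\delta n_0.$$

Both lemmas are proved in the Appendix.

Finally, define multipliers $\Xi_r^l$ by
$$U_{(r+1)n_0}^l=\Xi_r^l\,(U_{rn_0}P_{rn_0})^l.\tag{7}$$
Given $\mathcal F_{rn_0}$, they have mean one and are independent over $l$. Indeed, distinct PEs receive conditionally independent particles and then work in isolation.

### 3.2. Comparison with a Gaussian recursion

Let $\eta(x)$ denote a variable distributed as $\exp(\sqrt x\,\mathcal N-x/2)$, with $\mathcal N$ standard normal. For a doubly stochastic matrix $P$, the *Gaussian recursion with variance $x$* is
$$V_{r+1}^l=\eta_r^l\,(V_rP)^l,\tag{8}$$
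where the $\eta_r^l$ are independent copies of $\eta(x)$. It computes the partition function of a directed polymer on the network. We write $\mathsf E^x$ for its expectation when $V_0$ is uniform with mass one, and $\mathsf E^x_m$ when $V_0$ is a unit mass at $m$. Its *free energy* is
$$\Lambda_P(x)=-\lim_{r\to\infty}\frac1r\,\mathsf E^x\log|V_r|.$$
The limit exists by subadditivity. By Jensen's inequality it is nonnegative and nondecreasing in $x$.

Fix $Q\ge1$. Call $\varphi:(0,\infty)\to\mathbb R$ *admissible* if $\varphi''(z)$ is a positive multiple of $(b+z)^{q-2}$ for some $b\ge0$ and $|q|\le Q$. For positive mean-one variables, write $\chi\preceq\chi'$ if $E\varphi(\chi)\le E\varphi(\chi')$ for all admissible $\varphi$.

Admissibility is preserved by the substitution $z\mapsto b+uz$, for $b\ge0$ and $u>0$. Hence factors of a product, or independent terms of a positive sum, can be replaced one at a time. In particular, suppose that $\chi_1\preceq\eta(x_1)$ and that $\chi_2\preceq\eta(x_2)$ conditionally on $\chi_1$. Then $\chi_1\chi_2\preceq\eta(x_1+x_2)$. The same holds with the order reversed.

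**Lemma 3.** *Given $\varepsilon\in(0,1)$ and $Q$, there is $\kappa_1$ such that the following holds for $K\ge\kappa_1$ and any rule whose nonempty packets have at least $j$ particles. Conditionally on $\mathcal F_{rn_0}$,*
$$1\preceq\Xi_r^l\preceq\eta(Cs+\kappa_1/j).\tag{9}$$
*If also $n_0\ge\kappa_1$, then outside the event $B_r$ of Lemma 2, taken with $\delta=\varepsilon\sigma^2/2$,*
$$\eta\big((1-\varepsilon)s\big)\preceq\Xi_r^l\preceq\eta\big((1+\varepsilon)s+\kappa_1/j\big).\tag{10}$$

**Proof.** For admissible $\varphi$, the ratio $\varphi''(z)/\varphi''(1)$ lies between $e^{-(Q+2)|\log z|}$ and $e^{(Q+2)|\log z|}$. Put $\Delta(\chi)=2\big(E\varphi(\chi)-\varphi(1)\big)/\varphi''(1)$. Taylor's formula gives
$$|\Delta(\chi)-\operatorname{Var}\chi|\le E\big[(\chi-1)^2\big(e^{(Q+2)|\log\chi|}-1\big)\big].\tag{11}$$
In particular, uniformly in $\varphi$,
$$\Delta(\eta(x))=x+O_Q(x^{3/2}),\qquad0\le x\le1.\tag{12}$$

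*The first step of the block.* By (5), this step contributes a factor $\chi$ that is a convex combination of packet averages of the $\zeta$'s. Thus $\chi\in[C^{-1},C]$ and $\operatorname{Var}\chi\le C/j$. By (11), $\Delta(\chi)\le C_Q/j$. By (12), $\chi\preceq\eta(2C_Q/j)$ whenever $j$ exceeds some $j_0(Q)$.

For smaller $j$, choose $x_1$ with $E(\eta(x_1)-C)^+\ge1-C^{-1}$. This is possible because $E\min(\eta(x),C)\to0$ as $x\to\infty$. We claim that $E(\chi-z)^+\le E(\eta(x_1)-z)^+$ for all $z$. The left side equals $1-z$ for $z\le C^{-1}$, is at most $1-C^{-1}$ for $C^{-1}\le z\le C$, and vanishes for $z\ge C$. This proves the claim, so $\chi$ is below $\eta(x_1)$ in the convex order. After enlarging $C_Q$, we have $\chi\preceq\eta(C_Q/j)$ for every $j\ge1$.

*A short run without exchange.* Fix $n_1$. Consider steps $t+1,\dots,t+n$ of the block, other than its first step, with $n\le n_1$. Condition on $\mathcal F_t$ and put $\chi_i=U_{t+i}^l/U_t^l$. Each ratio $\chi_i/\chi_{i-1}$ is an average of $K$ bounded, conditionally independent mean-one variables. Hence
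$$C^{-n_1}\le\chi_i\le C^{n_1},\qquad E|\chi_i-1|^3\le C_{n_1}K^{-3/2}.$$
Orthogonality of martingale increments gives
$$K\operatorname{Var}\chi_n=\sum_{i=1}^nE[\chi_{i-1}^2\,\hat v_{t+i}],\qquad\hat v_u=\frac{\big(\tau(G_u^2h_u^2),\bar\pi_{u-1}^l\big)}{(h_{u-1},\bar\pi_{u-1}^l)^2}-1.$$
Replacing $\bar\pi^l_{u-1}$ by $\pi_{u-1}$ turns $\hat v_u$ into $v_u$.

During this run, PE $l$ is a standard PF started from $\bar\pi_t^l$. The two integrals in $\hat v_u$ are therefore within $C_{n_1}K^{-1/2}$, in $L^1$, of their values under $\Psi_{u-1|t}\bar\pi_t^l$ (see [7], or the telescoping argument in the Appendix with $M=1$). By (2), those values are within $C\lambda^{u-t}$ of the values under $\pi_{u-1}$. Summing over $u$ and using (11), we obtain
$$\Big|K\Delta(\chi_n)-\sum_{i=1}^nv_{t+i}\Big|\le C_1+C_{n_1,Q}K^{-1/2},$$
where $C_1$ depends only on the model. By (12), for $K$ large in terms of $n_1$ and $Q$,
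$$\eta\Big(\frac{(\sum_iv_{t+i}-C_1-1)^+}{K}\Big)\preceq\chi_n\preceq\eta\Big(\frac{\sum_iv_{t+i}+C_1+1}{K}\Big).\tag{13}$$
When the positive part vanishes, the lower bound is Jensen's inequality.

*The whole block.* Split the last $n_0-1$ steps into $\lceil(n_0-1)/n_1\rceil$ such runs. The variances in (13) depend only on the observations, so they add when the factors are multiplied. Since $v_t\le C$, this gives (9). Outside $B_r$, the accumulated variances differ from $s$ by at most $\varepsilon s/2+C(n_0/n_1+1)/K$. Choose $n_1$ with $C/n_1\le\varepsilon\sigma^2/4$ and require $n_0\ge n_1$. Then (10) follows. ∎

Call $\Phi$ a *test functional* if $\Phi(u)=\varphi(|u|)$ or $\Phi(u)=\sum_m\varphi(u^m)$, with $\varphi$ admissible. In the second case we require $\varphi$ to extend continuously to $0$.

**Lemma 4.** *Given $\varepsilon\in(0,1)$ and $Q$, there is $\kappa$ with the following property. Let $K\ge\kappa$, and let $M$ and $n_0$ be arbitrary. Consider a fixed exchange with matrix $P$ whose nonempty packets have at least $j$ particles. Put*
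$$s_-=\big((1-\varepsilon)s-\kappa/K\big)^+,\qquad s_+=(1+\varepsilon)s+\kappa/j.\tag{14}$$
*Then, for every test functional $\Phi$ and every $r$,*
$$\mathsf E^{s_-}\Phi(V_r)\le E\Phi(U_{rn_0})\le\mathsf E^{s_+}\Phi(V_r).\tag{15}$$
*If $\Phi\ge0$, then also, for every $r_0$,*
$$E\Phi\big(U_{(r_0+r)n_0}/Z_{r_0n_0}\big)\le C\max_m\mathsf E_m^{s_+}\Phi(V_r).\tag{16}$$

**Proof.** Apply Lemma 3 with $\varepsilon/2$. Suppose first that $n_0\ge n_2$, where $n_2\ge\kappa_1$ is a large constant. Assign to block $i$ the variance $x_{\rm g}=(1+\varepsilon/2)s+\kappa_1/j$ outside $B_i$, and $x_{\rm b}=Cs+\kappa_1/j$ on $B_i$, with $C\ge2$.

*Replacement, given the observations.* Consider the hybrid that follows (7) before block $i$ and follows (8), with the assigned variances, from block $i$ on. Two consecutive hybrids differ in a single block $i$. Condition on $\mathcal F_{in_0}$ and on the Gaussian variables of later blocks. Each argument of $\varphi$ is then a fixed nonnegative linear combination of the independent multipliers of block $i$. Lemma 3 lets us replace these one at a time. Hence, given $\mathcal F_{r_0n_0}$, the expectation of $\Phi(U_{(r_0+r)n_0}/Z_{r_0n_0})$ is at most its value for the Gaussian recursion with the assigned variances, started from $u=U_{r_0n_0}/Z_{r_0n_0}$.

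When $r_0=0$, the vector $u$ is uniform. For (16), use the convexity of $\Phi$ to bound the Gaussian expectation by the $u$-average of the expectations from unit masses. Then use $u^m\le CW_{r_0n_0}^m/|W_{r_0n_0}|$. The right side of this inequality is $\mathcal P_{r_0}$-measurable.

*Removal of the exceptional blocks.* Let $\varphi''(z)=(b+z)^{q-2}$, and let $A_l(x)$ be independent driftless geometric Brownian motions with nonnegative initial values, not all zero. Put
$$F(x)=E\varphi\Big(\sum_lA_l(x)\Big),\qquad S=b+\sum_lA_l,\qquad S_k=\sum_lA_l^k.$$
Applying the generator $\frac12\sum_lA_l^2\partial_l^2$ twice gives
$$F'=\tfrac12E[S^{q-2}S_2],\qquad F''=\tfrac14E\big[(q-2)(q-3)S^{q-4}S_2^2+4(q-2)S^{q-3}S_3+2S^{q-2}S_2\big].$$
Since $S_2\le S^2$ and $S_3\le SS_2$, we have $|F''|\le C_QF'$. Thus $F'$ varies by a factor of at most $e^{C_Qs}$ on any interval of length $Cs$, after enlarging $C_Q$.

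Let $p_0=e^{-c_\varepsilon n_0}$ be the bound on $\Pr(B_i\mid\mathcal P_i)$. As $s=\sigma^2n_0/K$, we have $Cp_0e^{C_Qs}\le\varepsilon/2$ once $K$ and $n_2$ are large. Therefore
$$F(x_{\rm g})+p_0\big(F(x_{\rm b})-F(x_{\rm g})\big)\le F(x_{\rm g}+\varepsilon s/2).\tag{17}$$
As a function of the variance of one block, the Gaussian expectation of $\Phi$ is a positive mixture of such functions $F$, plus a constant. Work backwards from the last block, conditioning on $\mathcal P_i$ at block $i$. Inequality (17) replaces each random variance by the constant $(1+\varepsilon)s+\kappa_1/j$. This proves both upper bounds.

For the lower bound, assign the variance $x=(1-\varepsilon/2)s$ outside $B_i$ and $0$ on $B_i$. The same argument applies, with (17) replaced by
$$F(x)-p_0\big(F(x)-F(0)\big)\ge F(x-\varepsilon s/2).$$

Finally, let $n_0<n_2$. Since $j\le K$, a large $\kappa$ gives $s_-=0$ and $s_+\ge Cs+\kappa_1/j$. The replacement step with (9) then suffices. ∎

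### 3.3. Long-run error and uniform convergence over time

**Theorem 1.** *Let Assumptions 1 and 2 hold. For each $\varepsilon\in(0,1)$ there is $\kappa$ such that the following holds for all $K\ge\kappa$, all $M$ and all $n_0$. For every fixed exchange with matrix $P$ and nonempty packets of size at least $j$,*
$$\frac{c}{n_0}\,\Lambda_P(s_-)\le\underline e\le\overline e\le\frac{C}{n_0}\,\Lambda_P(s_+),$$
*where $s_\pm$ are given by (14). The constants $c,C$ depend only on the model and $f$.*

**Proof.** Apply (15) with $\Phi(u)=-\log|u|$, divide by $rn_0$ and let $r\to\infty$. Then use Lemma 1. ∎

**Remark 1.** Consider any sequence of networks $P_M$ whose nonzero entries are bounded below, and let $s_c=\sup\{x:\Lambda_{P_M}(x)\to0\}$. If $0<s_c<\infty$, Theorem 1 shows that the critical period for convergence of the long-run error is $(1+o(1))\,s_cK/\sigma^2$ as $K\to\infty$. The model enters only through $\sigma^2$, and the network only through $s_c$.

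On tori the same threshold governs uniform convergence. We use the following known facts about (8) on $\mathbb Z^d$, $d\ge3$, with the simple random walk kernel and a unit initial mass. There is $s_c(d)\in(0,\infty)$ such that:

- **(P1)** If $x<s_c(d)$, then $|V_r|$ converges a.s. and in $L^1$ to a strictly positive limit $V_\infty$, and $\|V_r\|_\infty\to0$ a.s.
- **(P2)** If $x>s_c(d)$, then $r^{-1}\log|V_r|$ converges in $L^1$ to a constant $-\Lambda_\infty(x)<0$.

For these two regimes see [3, 4, 5]. That they have the same boundary is a theorem of Junk and Lacoin, proved for environments bounded above in [13] and for general environments in [14].

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $d\ge3$ and $\varepsilon\in(0,1)$. Place $M=L^d$ PEs on $(\mathbb Z/L\mathbb Z)^d$, each sending $K/(2d)$ particles to each neighbor. For every sufficiently large multiple $K$ of $2d$:*

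1. *if $n_0\le(1-\varepsilon)s_c(d)K/\sigma^2$, then $\lim_{L\to\infty}\sup_ne_n=0$;*
2. *if $n_0\ge(1+\varepsilon)s_c(d)K/\sigma^2$, then $\inf_L\underline e>0$.*

**Proof.** Use Lemma 4 with $\varepsilon/4$ and $Q=1$. For large $K$, we have $s_+<s_c(d)$ in the first case and $s_->s_c(d)$ in the second.

*Part 1.* Fix $r$ and let $L>2r$. Up to time $r$, the recursion from a unit mass has the same law on the torus as on $\mathbb Z^d$. Put $\hat U=U_{(r_0+r)n_0}/Z_{r_0n_0}$.

The function $\psi(z)=z-\log(1+z)$ is admissible and comparable to $z\min(1,z)$. By (16), uniformly in $r_0$ and $L$,
$$E\sum_m\psi(\hat U^m)\le C\,\mathsf E_0^{s_+}\big[|V_r|\min(1,\|V_r\|_\infty)\big]=:\delta_r.$$
By (P1), $\delta_r\to0$. For $0<\delta<1$ the function $\delta/(\delta+z)$ is also admissible. So (16) and Jensen's inequality give
$$\Pr(|\hat U|<\delta)\le C\,E\big[\delta/(\delta+V_\infty)\big].$$
On $\{|\hat U|\ge\delta\}$ we have $(\hat U^m/|\hat U|)^2\le C\delta^{-2}\psi(\hat U^m)$. Consequently,
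$$ER_{(r_0+r)n_0}\le C\delta^{-2}\delta_r+C\,E\big[\delta/(\delta+V_\infty)\big].$$
This can be made arbitrarily small by choosing first $\delta$ and then $r$. By (6), the bound extends to intermediate times at the cost of a factor $C^{n_0}$. Also $R_n\le C^{rn_0}/M$ for $n\le rn_0$. Lemma 1 completes the proof of this part.

*Part 2.* We use Kahane's inequality [15]. For a centered Gaussian vector $(A_i)$ and positive weights $p_i$, it states that $E\log\sum_ip_ie^{A_i-EA_i^2/2}$ does not increase when the covariances increase entrywise.

Expand $|V_r|$ as a sum over paths, and lift the paths to $\mathbb Z^d$ from starting points in $\{0,\dots,L-1\}^d$. The covariance of the Gaussian exponents of two paths is $s_-$ times their number of meetings. Projection to the torus can only add meetings. Thus $\mathsf E^{s_-}\log|V_r|$ is at most the expected logarithm of an average of $M$ lattice partition functions. Bounding this average by the maximum and using (P2) gives $\Lambda_P(s_-)\ge\Lambda_\infty(s_-)>0$ for every $L$. Now apply Theorem 1. ∎

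### 3.4. The longest period and convergence rates

We now optimize over exchanges with fan-out at most $D$, where $2\le D\le K$. Recall that $n_*=2K\log D/\sigma^2$, so that $n_0/n_*=s/(2\log D)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For each $\varepsilon\in(0,1)$ there is $K_0$ such that, for $K\ge K_0$ and every divisor $D\ge2$ of $K$, the $D$-shuffle has the following properties.*

1. *If $n_0\le(1-\varepsilon)n_*$, then $\sup_ne_n\le C'M^{-\varepsilon/3}$.*
2. *If $1<p\le2$ and $n_0\le(1-\varepsilon)n_*/p$, then $\sup_ne_n\le C'M^{1-p}$.*
3. *If $n_0\le(1-\varepsilon)n_*/4$, then the weight condition (1) holds.*

**Proof.** Let $1\le p\le4$ and $n_0\le(1-\varepsilon)n_*/p$. We may assume $M\ge D$. Put $q=p(1+\varepsilon/2)$, and use Lemma 4 with $\varepsilon/4$, $Q=12/\varepsilon$ and $j=K/D$. As $K\to\infty$, the ratio $D/(K\log D)$ tends to $0$ uniformly in $2\le D\le K$. Hence $qs_+<2\log D$ for large $K$. Equivalently,
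$$E\,\eta(s_+)^q<D^{q-1}.\tag{18}$$

*Total mass of the Gaussian recursion.* By Example 1, for $t\le\ell$ and a unit initial mass, $|V_t|$ is the Mandelbrot martingale on the $D$-ary tree with weights $\eta(s_+)$. Under (18) this martingale converges in $L^q$ [16]. Its limit has negative moments of every order, because the weights do [18]. Jensen's inequality transfers these bounds to $|V_t|$ and to every initial vector of mass one. By the Markov property,
$$E|V_t|^b\le(C_b')^{\lceil t/\ell\rceil}\qquad\text{for }b=q\text{ and for all }b<0.\tag{19}$$

*Individual weights.* Let $S=\sum_iA_i$ be a sum of independent nonnegative variables in $L^q$. For every $\delta>0$,
$$ES^q\le(1+\delta)\sum_iEA_i^q+C_{q,\delta}(ES)^q.\tag{20}$$
To see this, insert $S^{q-1}\le(1+\delta/2)A_i^{q-1}+C_{q,\delta}(S-A_i)^{q-1}$ into $ES^q=\sum_iE[A_iS^{q-1}]$. By independence, the second term contributes at most $C_{q,\delta}\,ES\,(ES^q)^{1-1/q}$. Young's inequality then gives (20).

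Let $i=\min(t,\ell)$ and condition on $V_{t-i}$. The $D$ terms of $(V_{t-1}P)^l$ are independent. Otherwise they would share a noise variable, and there would be two routes of the same length, at most $\ell$, with the same endpoints. Put $N_t=E\|V_t\|_q^q$. By (18) and (20), there is $\rho<1$, independent of $M$, such that
$$N_t\le\rho N_{t-1}+C'E\|V_{t-i}P^i\|_q^q.\tag{21}$$

Choose an integer $k_0$ with $\rho^{k_0-1}\le D^{1-q}$, and set $T=k_0\ell$. Each row of $P^\ell$ is uniform on $D^\ell>M/D$ sites, so $\|uP^\ell\|_q^q\le C'M^{1-q}|u|^q$. By (19), the last term of (21) is at most $C'M^{1-q}$ for $\ell\le t\le T$. For $t<\ell$ it is at most $C'$ from a unit mass, and at most $C'M^{1-q}$ from the uniform start. Solving (21) gives
$$\max_m\mathsf E_m^{s_+}\|V_T\|_q^q\le C'M^{1-q},\qquad\max_{t\le T}\mathsf E^{s_+}\|V_t\|_q^q\le C'M^{1-q}.$$

*Return to the filter.* Put $\hat U=U_{rn_0}/Z_{(r-T)^+n_0}$ and $b=pq/(q-p)\le Q$. Use (16) when $r\ge T$ and (15) when $r<T$. This gives $E\|\hat U\|_q^q\le C'M^{1-q}$ and $E|\hat U|^{-b}\le C'$. For $u_r=U_{rn_0}/Z_{rn_0}=\hat U/|\hat U|$, Hölder's inequality yields
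$$\sup_rE\|u_r\|_q^p\le C'M^{-p+p/q}.\tag{22}$$

For $p=1$, use $R_{rn_0}\le C\|u_r\|_q$ and $1-1/q\ge\varepsilon/3$. For $1<p\le2$, use
$$R_{rn_0}\le C\|u_r\|_p^p\le CM^{1-p/q}\|u_r\|_q^p.$$
Parts 1 and 2 now follow from (6) and Lemma 1. For $p=4$, use $\|\omega_r\|_\infty\le C\|u_r\|_q$. Then (22) gives (1) with $q_0=4$ and $\epsilon_0=4/q<1$. ∎

The next theorem shows that no other network, and no adaptive choice of destinations, improves these boundaries.

**Theorem 4.** *Let Assumptions 1 and 2 hold. For each $\varepsilon\in(0,1)$ there is $K_0$ such that, for $K\ge K_0$ and $2\le D\le K$, every rule with fan-out at most $D$ has the following properties.*

1. *If $n_0\ge(1+\varepsilon)n_*$, then $\underline e\ge c_\varepsilon/K$ for every $M$.*
2. *If $1<p\le2$ and $n_0\ge(1+\varepsilon)n_*/p$, then $\underline e\ge c'M^{1-p}$ for every $M$.*
3. *If $n_0\ge(1+\varepsilon)n_*/4$, then (1) fails, however the rule is chosen for each $M$.*

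**Proof.** Put $\delta=\varepsilon/20$ and apply Lemma 3 with $\delta$ in place of $\varepsilon$ and $Q=4$. In every case $n_0\ge cK$, so (10) applies for large $K$. Let $x_r=(1-\delta)s$ outside $B_r$, and $x_r=0$ on $B_r$. Then $\eta(x_r)\preceq\Xi_r^l$ given $\mathcal F_{rn_0}$.

*Part 1.* Let $q=1-\delta$. The function $-z^q$ is admissible, so
$$E[(\Xi_r^l)^q\mid\mathcal F_{rn_0}]\le e^{-q(1-q)x_r/2}.$$
Subadditivity and concavity of $z^q$ give $\sum_l((uP)^l)^q\le D^{1-q}\sum_m(u^m)^q$ for any $P$ with fan-out at most $D$. Iterating (7), we find
$$E[Z_{rn_0}^q\mid Y]\le E\Big[\sum_m(U_{rn_0}^m)^q\Bigm|Y\Big]\le M^{1-q}\exp\Big\{(1-q)\sum_{i<r}\big(\log D-\tfrac q2x_i\big)\Big\}.\tag{23}$$
For large $K$ we have $\Pr(B_i)\le\delta$. Since $s\ge2(1+\varepsilon)\log D$, it follows that $\log D-\frac q2Ex_i\le-\varepsilon s/6$. Take logarithms in (23), apply Jensen's inequality and average over $Y$. This gives $E\log Z_{rn_0}\le\log M-c_\varepsilon sr$. Lemma 1 yields $\underline e\ge c_\varepsilon s/n_0=c_\varepsilon\sigma^2/K$.

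*A rare-event bound.* Let $1<p\le4$ and $n_0\ge(1+\varepsilon)n_*/p$. Choose $q\in(1,p)$ with $q\ge(1-\delta)p$, and fix $r_0$. Let $\mathcal G$ be the event that, for every $t\ge1$, at most $\delta t$ of the events $B_{r_0},\dots,B_{r_0+t-1}$ occur. For large $K$,
$$\Pr(\mathcal G^c)\le\sum_{t\ge1}2^te^{-c_\varepsilon n_0\delta t}\le\tfrac12.$$
The event $\mathcal G$ depends only on the observations, so it belongs to $\mathcal F_{r_0n_0}$. Define
$$A_t=\big\|U_{(r_0+t)n_0}/Z_{r_0n_0}\big\|_q^q,\qquad\gamma_t=\exp\Big\{(q-1)\sum_{i=r_0}^{r_0+t-1}\big(\tfrac q2x_i-\log D\big)\Big\}.$$
For $q>1$ we have $\|uP\|_q^q\ge D^{1-q}\|u\|_q^q$ and $E[(\Xi_i^l)^q\mid\mathcal F_{in_0}]\ge e^{q(q-1)x_i/2}$. Hence $A_t/\gamma_t$ is a submartingale. On $\mathcal G$ we have $\gamma_t\ge e^{c't}$, because $(1-\delta)^3(1+\varepsilon)>1$.

Let $\theta$ be the first $t$ with $Z_{(r_0+t)n_0}>2Z_{r_0n_0}$. By (6), $Z_n/Z_{r_0n_0}\le2C^{n_0}$ up to that time. Optional stopping gives, on $\mathcal G$,
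$$M^{1-q}\le A_0\le C'\Pr(\theta\le T\mid\mathcal F_{r_0n_0})+2^qe^{-c'T}.$$
Take $T=\lceil C'\log(2M)\rceil$, with the constant so large that the last term is at most $M^{1-q}/2$. Then, uniformly in $r_0$,
$$\Pr(\theta\le T)\ge c'M^{1-q}.\tag{24}$$

*Part 2.* Apply Chebyshev's inequality to the stopped martingale $Z_n/Z_{r_0n_0}$. By (6),
$$\Pr(\theta\le T)\le C'\sum_{r_0n_0\le n<(r_0+T)n_0}ER_n.$$
Sum over disjoint windows, and use (24) and Lemma 1. Since $q<p$, we get $\underline e\ge c'M^{1-q}/\log(2M)\ge c'M^{1-p}$.

*Part 3.* Take $p=4$ and $r_0=1$, and suppose that (1) holds. Since $q_0-\epsilon_0>3$, Markov's inequality gives $\alpha>0$ such that $\Pr(\|\omega_r\|_\infty>M^{-\alpha})=O(M^{-3})$ uniformly in $r$. We have $R_{rn_0}\le\|\omega_r\|_\infty$. By (6), therefore, $R_n\le C'M^{-\alpha}$ throughout the window, except with probability $O(TM^{-3})$.

Stop $Z_n/Z_{n_0}$ at time $(1+\theta)n_0$ or when this bound on $R_n$ first fails. By (5), each increment of the stopped martingale is a sum of conditionally independent centered terms whose squared ranges add up to at most $C'M^{-\alpha}$. The Azuma–Hoeffding inequality gives
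$$\Pr(\theta\le T)\le O(TM^{-3})+\exp(-c'M^\alpha/T).$$
Since $q<4$, this contradicts (24) for large $M$. ∎

**Remark 2** (minimal traffic). Suppose instead that each PE gives away at most $b\ge1$ particles per exchange. Every row of $P_n$ then has entropy at most $H=(b/K)(1+\log K)$. For fixed $K$ there are finitely many possible lists of nonzero row entries, so $\sum_lP_n(m,l)^q\le e^{(1-q)(H+o(1))}$ as $q\uparrow1$. Thus (23) holds with $H+o(1)$ in place of $\log D$.

Let $K$ be large and $b/n_0\le(1-\varepsilon)\sigma^2/(2\log K)$. Then $n_0$ is large and $s\ge2(1+\varepsilon/2)H$. The proof of Theorem 4(1), with $q$ close enough to $1$, gives $\inf_M\underline e>0$. Together with Theorem 3 for $D=K$, this shows that the least traffic $b/n_0$ compatible with uniform convergence is $(1+o(1))\,\sigma^2/(2\log K)$ particles per PE per step.

### 3.5. Discussion

The results give a design rule in terms of a single PE. To leading order, $s$ is the variance of its log-likelihood estimate over one period. With a $D$-shuffle, the filter converges uniformly when $s$ is below $2\log D$, and does so at the Monte Carlo rate when $s$ is below $\log D$. Between these values the best exponent of the mean square error is $2\log D/s-1$, up to a correction that vanishes as $K\to\infty$. A second-moment condition on the weights therefore covers half of the feasible periods, and condition (1) covers a quarter.

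Beyond the critical period, additional processors improve the long-run error by at most a constant factor. Indeed, a single PE already has error $O(1/K)$, by Lemma 1.

The results have the following limits.

- The thresholds are sharp only as $K\to\infty$. We do not describe the behavior within a factor $1\pm\varepsilon$ of them.
- Assumption 1 is stronger than the filter stability assumed in [17]. We also average over the observations, which [17] keeps fixed.
- On a general network, Theorem 1 concerns the time-averaged error. Its two variances are close only if $jn_0\gg K$, so it is not sharp for frequent exchanges of single particles.
- Theorem 4 concerns Algorithm 1 and its usual estimator, with exchanges only at multiples of $n_0$.

## 4. Conclusions

Under Assumptions 1 and 2, and for large fixed $K$, the aggregate weights of DRNA on any fixed network lie between two Gaussian polymers in the sense of Lemma 4. The comparison is uniform in the size of the network and in time. It replaces the assumption of balanced weights by explicit conditions on the exchange period, which are asymptotically sharp on tori of dimension at least three and on shuffle networks. Over all exchange rules, the longest period compatible with uniform convergence is $(1+o(1))\,2K\log K/\sigma^2$, and a fixed shuffle attains it.

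## Appendix. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\bar\pi_n=\sum_mW_n^m\bar\pi_n^m/|W_n|$. Given $\mathcal F_n$, the estimate $(f,\pi_n^{MK})$ has mean $(f,\bar\pi_n)$ and variance at most $CR_n$. It is therefore enough to bound the error of $\bar\pi_n$.

For a given $t$, let $w_i$ be the normalized weights at the end of time $t-1$, and let $x_i$ be the positions after the move at time $t$. Given $\mathcal F_{t-1}$, the $w_i$ are known and $\sum_iw_i^2=R_{t-1}$. The $x_i$ are conditionally independent, with laws at least $\mu/a$.

*Upper bound on $e_n$.* Since $\bar\pi_0=\pi_0$,
$$(f,\bar\pi_n)-(f,\pi_n)=\sum_{t=1}^n\big[(f,\Psi_{n|t}\bar\pi_t)-(f,\Psi_{n|t-1}\bar\pi_{t-1})\big].$$
Put $f_t=f-(f,\Psi_{n|t-1}\bar\pi_{t-1})$. By (2), the $t$-th term is at most $C\,|\sum_iw_i(G_t\Gamma_{n|t}f_t)(x_i)|$ in absolute value. This sum has conditional mean $(\Gamma_{n|t-1}f_t,\bar\pi_{t-1})=0$. By (3), its conditional variance is at most $C\lambda^{2(n-t)}R_{t-1}$. The inequalities of Minkowski and Cauchy–Schwarz give the bound. This is the effective sample size argument of [19, 20].

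*Lower bound on $e_n$.* Take $t=n$ and $\phi=G_n(f-(f,\pi_n))$. The error of $\bar\pi_n$ is $\sum_iw_i\phi(x_i)/\sum_iw_iG_n(x_i)$, and the denominator is at most $a^2$. Its conditional second moment is therefore at least $cR_{n-1}\operatorname{Var}_\mu(\phi)$. Since $(\phi,\xi_n)=0$ and $\mu/a\le\xi_n\le a\mu$,
$$\operatorname{Var}_\mu(\phi)\ge a^{-1}(\phi^2,\xi_n)\ge c\operatorname{Var}_\mu(f).$$

*Bounds on $-E\log Z_n$.* On $[C^{-1},C]$, the function $z-1-\log z$ is comparable to $(z-1)^2$. The upper bound thus follows from (6).

For the lower bound, put $\varrho_t=|W_t|/|W_{t-1}|=\sum_iw_iG_t(x_i)$. Given $Y_{1:t-1}$ and the pairs $(w_i,x_i)$, the observation $Y_t$ has density $(g^y,\xi_t)\ge1/a$. Hence $E\varrho_t=1$, and
$$-E\log\varrho_t\ge c\,E\operatorname{Var}(\varrho_t\mid\mathcal F_{t-1})\ge c\,E\big[R_{t-1}\operatorname{Var}_\mu(g^{Y_t})\big]\ge c\,ER_{t-1}.$$
The last step uses Assumption 2. Sum over $t$ and use $Z_n\le C|W_n|$. ∎

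**Proof of Lemma 2.** Fix $k$ and let $t>k$. In the definition of $v_t$, replace $h_t$ by $\Gamma_{t+k|t}1$, and restart the filter from $\mu$ at time $t-k-1$. By (2) and (3), this changes $v_t$ by at most $C\lambda^k$. The result, $v_t^{(k)}$, is a fixed bounded function of $Y_{t-k:t+k}$.

The windows $(X_u,Y_u)_{|u-t|\le k}$ form a Markov chain that satisfies a Doeblin condition in $2k+1$ steps. Hence $Ev_t^{(k)}$ converges as $t\to\infty$. Since $k$ is arbitrary, $Ev_t$ converges too, and the two limits differ by at most $C\lambda^k$.

Choose $k$ with $C\lambda^k\le\delta/4$. Let $B_r$ be the event that the average of $v_t^{(k)}$, over the windows contained in block $r$, differs from its stationary mean by more than $\delta/4$. For bounded functions of a Doeblin chain, such deviations have exponentially small probability, uniformly in the initial state [9]. The $2k$ omitted terms contribute at most $Ck$, which is at most $\delta n_0/4$ for large $n_0$. This proves the assertion about $B_r$.

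Finally, $\Gamma_{n|t}1(x)$ is the density of $Y_{t+1:n}$ given $X_t=x$, divided by its density given $Y_{1:t}$. So $E[h_t(x)\mid Y_{1:t}]=1$. Jensen's inequality and Assumption 2 give $Ev_t\ge E\operatorname{Var}_{\xi_t}(G_t)\ge c$. Hence $\sigma^2>0$. ∎
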